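\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Z}{\mathbb{Z}}

\title{How Many Flips Does a Traveling Tournament\\ with Maximum Trip Length Two Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Roy schedule the Traveling Tournament Problem with maximum trip length two (TTP-2) by pairing the $n$ teams and letting the pairs meet in super-matches. Some super-matches, called flips, exchange the home and away roles of two pairs at the price of extra travel. Their schedule has about $\frac n8\log_2\frac n4$ flips, and the circle method has about $\frac n2$. For every $n$ divisible by four, we show that the least possible number lies between $\frac n4-1$ and $\frac n4+94$. We then delay one team of each pair by a day, so that a match inside the pair can serve as the flip. For metric distances and $n$ divisible by four, this gives a deterministic polynomial time algorithm with approximation factor $1+\frac1n+O(n^{-3/2})$, which improves the known factor $1+\frac3n$ for large $n$. We also prove that on some instances every schedule costs at least $1+\frac5{6n}-O(n^{-3/2})$ times the independent lower bound, against which these factors are measured.
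\end{abstract}

\section{Introduction}

In a double round-robin tournament each team visits every other team once. If a trip may contain at most two matches, the cheapest plan for a single team is to divide the league into pairs of nearby teams and visit one pair per trip. The team would then like to repeat the rhythm away, away, home, home for the whole season. But two teams with the same rhythm never meet, so nearly every team has to change its rhythm at some time.

Chatterjee and Roy \cite{CR} isolate this change in one building block, the \emph{flip}, and design their algorithm to use few flips. We ask how few are possible. The answer is that, up to an additive constant, it is enough for each pair to take part in one flip. The design that proves this also leads to a better approximation algorithm.

\subsection{Problem Definition}

An instance of \textbf{TTP-2} has an even number $n=2m\ge4$ of teams. The distances between their homes are nonnegative and symmetric and satisfy the triangle inequality. Every team plays once on each of $T=2n-2$ days. The total travel is to be minimized under the following constraints.
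\begin{description}\setlength\itemsep{-0.2em}
\item[Constraint 1:] Every team plays exactly once at the home of every other team.
\item[Constraint 2:] Two teams never meet on two consecutive days.
\item[Constraint 3:] Teams start and finish at home, and go directly from each venue to the next.
\item[Constraint 4:] No team has three consecutive home matches or three consecutive away matches.
\end{description}

\subsection{Previous Work}

The Traveling Tournament Problem was formulated by Easton, Nemhauser and Trick \cite{ENT}, and \cite{survey} is a recent survey. The case of trip length two goes back to Campbell and Chen \cite{CC}, who gave the \emph{independent lower bound}. Thielen and Westphal \cite{TW} showed that this bound cannot be attained in general. For $4\mid n$ they obtained the approximation factor $1+\frac{16}n$. Xiao and Kou \cite{XK} lowered it to $1+\frac2{n-2}+\frac2n$. Chatterjee and Roy \cite{CR} proposed a schedule with about $\frac n8\lceil\log_2\frac n4\rceil$ flips, aimed at $n\le32$.

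The best published factors that we know are due to Zhao and Xiao \cite{ZX}. For $4\mid n$ they reach $1+\frac3n-\frac{10}{n(n-2)}$, using $\frac n2-4$ flips (their \emph{left super-games}) and a special design for the last ten days. They also reduce the number of flips by divide and conquer, which replaces the $10$ by $18$ when $8\mid n$ and $n\ge16$. For $n\equiv2\pmod4$ their factor is $1+\frac5n$; see also \cite{Im,KT}.

We use several known ideas. Random numbering of the pairs, its derandomization, and the test instance with co-located pairs are taken from \cite{ZX}. Our lower bound on flips is de Werra's argument for breaks \cite{dW}. Our frame starts from the classical cyclic timetable with one bye per team; see Fron\v cek and Meszka \cite{FM}. Lemma~\ref{fill} follows Ryser's method for completing Latin rectangles \cite{Ry}.

\subsection{Our Result}

Let $\Phi(n)$ be the least number of flips in a schedule made of the super-matches of \cite{CR}, and let $\LB$ be the independent lower bound. We prove three statements.
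\begin{enumerate}\setlength\itemsep{0em}
\item If $4\mid n$, then $\frac n4-1\le\Phi(n)\le\frac n4+94$ (Theorem~\ref{flips}).
\item If $4\mid n$, a schedule of cost at most $\big(1+\frac1n+O(n^{-3/2})\big)\LB$ can be found in deterministic polynomial time (Theorem~\ref{upper}).
\item For every even $n$ there is an instance on which every feasible schedule, of whatever form, costs at least $\big(1+\frac5{6n}-O(n^{-3/2})\big)\LB$ (Theorem~\ref{lower}).
\end{enumerate}
The gains are for large $n$. We claim no improvement for leagues of the sizes treated in \cite{CR}.

\section{Preliminaries}

\subsection{Definitions and Notations}

The teams are divided into $m$ \emph{pairs}. The two teams of a pair are \emph{partners}, and a match between teams of different pairs is \emph{foreign}. We write $x\to y$ if $x$ plays at the home of $y$. The letters $\mathsf a$ and $\mathsf h$ stand for away and home. A \emph{trip} is a maximal run of away matches of a team, and a \emph{home stand} is a maximal run of home matches.

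For pairs $X=\{x,x'\}$ and $Y=\{y,y'\}$, let $P$ denote the \emph{parallel} matches $xy,x'y'$ and $C$ the \emph{cross} matches $xy',x'y$. A subscript gives the venue as seen from $X$. Let $I$ denote a day on which both pairs play a match between partners.

\begin{definition}[Super-matches \cite{CR}]
A super-match between a pair $X$ with sign $+$ and a pair $Y$ with sign $-$ is one of the following sequences of days:
\[
\text{Type-1: } P_{\mathsf a}C_{\mathsf a}P_{\mathsf h}C_{\mathsf h},\qquad
\text{Type-2: } P_{\mathsf a}C_{\mathsf h}P_{\mathsf h}C_{\mathsf a},\qquad
\text{Type-3: } P_{\mathsf a}\,I\,C_{\mathsf h}\,I\,C_{\mathsf a}P_{\mathsf h}.
\]
The two days $I$ have opposite venues. A Type-2 super-match is called a \emph{flip}.
\end{definition}

\begin{definition}[Super-match schedule]
Let $4\mid n$. A super-match schedule is a feasible schedule of $m-1$ consecutive \emph{levels}, in each of which every pair plays one super-match. The last level uses Type-3, and the others use Type-1 and Type-2. The least number of flips in such a schedule is $\Phi(n)$.
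\end{definition}

To give a super-match schedule it suffices to give a single round-robin of the pairs, with signs that obey the following \emph{sign rule}: opponents have opposite signs, and a pair changes its sign exactly after each of its flips. Indeed, every team then changes between home and away at each boundary between levels, and the constraints hold inside each super-match.

We use K\"onig's theorem: a bipartite multigraph of maximum degree at most $c$ splits into $c$ matchings. By exchanges along alternating paths, their sizes can be made to differ by at most one. Both steps take polynomial time.

\subsection{The Independent Lower Bound and Irregular Trips}

Let $W_t$ be the sum of all $\binom n2$ distances and $W_m$ the weight of a minimum perfect matching of the teams. Every feasible schedule costs at least $\LB=2W_t+nW_m$ \cite{CC}.

\begin{definition}
A trip is \emph{regular} if it visits both teams of another pair, or visits only the partner of the traveler. Every other trip is \emph{irregular}.
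\end{definition}

In the \emph{co-located instance}, partners are at distance $0$ and all other distances are $1$. It has $\LB=n(n-2)$.

\begin{lemma}\label{cost}
Suppose that a feasible schedule on $m$ abstract pairs has $J$ irregular trips. For any instance, the teams can be assigned to its places in deterministic polynomial time so that the cost is at most $\big(1+\frac J{n(n-2)}\big)\LB$. On the co-located instance with these pairs, the cost equals this value.
\end{lemma}

\begin{proof}
Call a journey between two venues \emph{long} if they belong to different pairs, and \emph{short} otherwise. A regular trip has as many long journeys as foreign matches. An irregular trip has one more. So there are $n(n-2)+J$ long journeys, which proves the last statement. A team makes at most two short journeys in its own pair and at most one in each other pair. So there are at most $n(m+1)$ short journeys.

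Assign the edges of a minimum perfect matching to the pairs in random order and with random orientations. A long journey has expected length $2(W_t-W_m)/(n(n-2))$, and a short one $W_m/m$. The expected cost is at most
\[
\Big(1+\frac J{n(n-2)}\Big)\,2(W_t-W_m)+(n+2)W_m\le\Big(1+\frac J{n(n-2)}\Big)\LB .
\]
Now fix the pairs one at a time without increasing the conditional expectation. Each conditional expectation is a sum of $O(n^2)$ explicit averages of distances.
\end{proof}

\section{Design of Schedule}

\subsection{The Circle Schedule}

For an even number $u$ of pairs, name them $\Z_{u-1}\cup\{\infty\}$. In level $i=0,\dots,u-2$, pair $i$ meets $\infty$, and $i+j$ meets $i-j$ for $j\ne0$. Give $i+j$ the sign $(-1)^{i+j}$ for $0\le j\le u-2$, and give $\infty$ the sign $(-1)^{i+1}$. Opponents have opposite signs because $u-1$ is odd. From level $i$ to level $i+1$ only $i$ and $\infty$ change sign. So this standard schedule obeys the sign rule with $u-2$ flips.

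The \emph{modified circle schedule} uses $P_{\mathsf a}C_{\mathsf h}\,I\,C_{\mathsf a}P_{\mathsf h}\,I$ in place of Type-3. It is also feasible, and it has $O(u)$ irregular trips. On its last day every pair has one team at home and one away.

\subsection{The Frame}\label{frame}

The circle schedule spends one side of every flip on $\infty$. We want both sides to be useful. Most pairs will be \emph{cores}, which flip once. The remaining pairs will be \emph{extras}, which fill the gaps left by the cores.

Fix integers $1\le r\le d$ with $r\equiv d\pmod4$, and put $k=3d$. The cores are $0,1,\dots,2k-1$, read modulo $2k$. The cores $i$ and $i+k$ are \emph{twins}. There are \emph{base levels} $t=0,\dots,2k-1$. In base level $t$, core $i$ is matched with $t-i$ and enters with the sign
\[
\sigma_t(i)=(-1)^{\lfloor(2i-t)/2k\rfloor}.
\]
Two distinct cores are matched in exactly one base level. They have opposite signs there, because $\lfloor z\rfloor+\lfloor-z\rfloor=-1$ for every non-integer $z$. For $0\le i<k$, the twins $i$ and $i+k$ are both matched with themselves in level $2i$. We let them meet each other there instead. They enter with signs $+$ and $-$, and this is the only level after which their signs change. So their meeting is a flip.

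The twins now meet twice, and there is no room for extras. We repair both faults by removing a graph $R$ of meetings from the base levels. Write a core as $d\alpha+p$ with $0\le\alpha<6$ and $0\le p<d$, and call $\alpha$ its \emph{arc}. Let $\Gamma$ be the union of four perfect matchings on the arcs:
\[
\Gamma_*=\{03,14,25\},\quad \Gamma_0=\{23,04,15\},\quad \Gamma_1=\{01,24,35\},\quad \Gamma_2=\{45,02,13\}.
\]
Define a symmetric set $Q\subseteq\Z_d$ of size $r$ by
\[
Q=\{0,\pm1,\dots,\pm\tfrac{r-1}2\}\ \text{ for odd }d,\qquad
Q=\{0,\tfrac d2,\pm1,\dots,\pm\tfrac{r-2}2\}\ \text{ for even }d.
\]
For even $d$, the condition $r\equiv d\pmod4$ makes exactly half of $Q$ even. Join $d\alpha+p$ and $d\beta+q$ in $R$ if $\alpha\beta\in\Gamma$ and $q-p\in Q$. For each edge $ij$ of $R$, cancel the meeting of $i$ and $j$ in level $i+j\bmod 2k$, and call both cores \emph{vacant} there. The flips are kept.

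For each of the four matchings in $\Gamma$, the edges of $R$ over it split into $r$ perfect matchings of the cores, one for each value of $q-p$ (taking $\alpha<\beta$). One matching over $\Gamma_*$ joins the twins, and we discard it. The other $4r-1$ are the \emph{spare matchings}. On entering level $2dj$, for $j=0,1,2$, the positive cores are those of the arcs $j,j+1,j+2$. So a spare matching over $\Gamma_j$ or $\Gamma_*$ joins opposite signs if it is played just before level $2dj$.

The extras form two groups $E^+$ and $E^-$ of equal size $u$. In base level $t$, the pairs of $E^+$ will have the sign $e_t=(-1)^{\lfloor t/2d\rfloor}$, and those of $E^-$ the opposite sign.

\subsection{Staggered Blocks}\label{blocks}

Our second schedule replaces super-matches by smaller blocks. Each pair $X$ has a \emph{leader} $x$ and a \emph{follower} $x'$. There are \emph{slots} $s=1,\dots,2m-1$. Slot $s$ consists of the days $2s-1,2s$ for leaders and the days $2s,2s+1$ for followers. The blocks are as follows.
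\[
\begin{array}{l|c|c|c}
 & \text{day }2s-1 & \text{day }2s & \text{day }2s+1\\ \hline
\textbf{Visit}\text{ of $X$ to $Y$} & x\to y & x\to y',\ x'\to y & x'\to y'\\
\textbf{Opening }(s=1) & x\to x',\ y'\to y & x\to y',\ x'\to y & x'\to y'\\
\textbf{Switch} & x\to y & x'\to x,\ y\to y' & y'\to x'\\
\textbf{Closing }(s=2m-1) & y\to x & y\to x',\ y'\to x &
\end{array}
\]
The opening, the switch and the closing together contain each of the twelve matches within $X\cup Y$ once. They will be played by the twins $X=i$ and $Y=i+k$, for $0\le i<k$.

A pair of sign $+$ is a \emph{visitor} in odd slots and a \emph{host} in even slots. For sign $-$ it is the other way round. A switch is always placed in an odd slot, and the twins change sign right after it. The \emph{kind} of a slot is $+$ if the pairs of $E^+$ are visitors in it, and $-$ if they are hosts.

The extras change sign in one more block, the \textbf{turn}. It occupies 16 slots, which span 33 days. It is built from two ingredients.
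\begin{itemize}\setlength\itemsep{0em}
\item Twelve \emph{virtual slots}, six of each kind. Each is a perfect matching of visits between $E^+$ and $E^-$. We regard it as one day $P$ of parallel matches and one day $C$ of cross matches.
\item Eight arbitrary days of matches inside the groups, written $*$.
\end{itemize}
Let $v\in\{\mathsf a,\mathsf h\}$ be the venue that $E^+$ would have in the first of the 16 slots under its old sign, and let $w$ be the other venue. With subscripts as seen from $E^+$, the turn is
\begin{equation}\label{turn}
P_vC_vP_wC_w\ \big(P_v*P_w\,C_v*C_w\big)^4\ P_vC_wP_wC_vP_v .
\end{equation}
The first and last letters are the leaders' and the followers' halves of one day $P_v$. Thus each of $P_v,C_v,P_w,C_w$ is used six times.

\section{Our Algorithms}

Both algorithms assume $4\mid n$. The first minimizes flips up to a constant, and the second gives the approximation factor.

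\subsection*{Algorithm 1: Few Flips}

For $n\le384$ use the circle schedule. Otherwise choose $3\le r\le14$ with $5r\equiv\frac m2\pmod{12}$. Put $d=r+\frac13(\frac m2-5r)$ and $u=2r$. Then $d\ge r$, $d\equiv r\pmod4$ and $m=2k+2u$.
\begin{enumerate}
\item Build the frame. Insert the $2r-1$ spare matchings over $\Gamma_0$ and $\Gamma_*$ as new levels before base level $0$. Insert the $r$ spare matchings over $\Gamma_1$ before level $2d$, and the $r$ over $\Gamma_2$ before level $4d$.
\item In the base levels, match the vacant cores with extras of the opposite sign, so that every core meets every extra once.
\item In the first $u-2$ inserted levels, each group plays the first $u-2$ levels of its own circle schedule, with their flips. Then label each group by $\Z_u$, giving the even labels to the negative pairs of $E^+$ and to the positive pairs of $E^-$. Let $K_c$ match $i\in E^+$ with $i+c\in E^-$.
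\item In the remaining level before base level $0$, the extras play $K_0$, with flips on the even labels.
\item Before level $2d$ they play $K_2$ with flips on the even labels, then the last level of their circle schedules as Type-1, and then $K_4$ with flips on the odd labels.
\item In the other $2r-3$ inserted levels they play the other matchings $K_c$. In the last of these, all their super-matches are flips.
\end{enumerate}
The twins flip as in the frame. The last base level uses Type-3, and all other super-matches are of Type-1.

\subsection*{Algorithm 2: Staggered Schedule}

For $m<400$ use the circle schedule and Lemma~\ref{cost}. Otherwise choose $r$ with $\sqrt m+4\le r<\sqrt m+16$ and $5r\equiv\frac m2-2\pmod{12}$. Put $d=r+\frac13(\frac m2-2-5r)$ and $u=2r+2$. Again $d\ge r$, $d\equiv r\pmod4$ and $m=2k+2u$.

\paragraph{The cores.} To \emph{play} a base level or a spare matching means to give it two consecutive slots, with one visit in each direction for each meeting. The exception is that in base level $2i$ the twins $i,i+k$ play their switch in the odd slot and are \emph{idle} in the even slot.

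Let $U$ be the set of cores in the arcs $1,2,3$, and $V$ the set of the others. Reserve two spare matchings over $\Gamma_*$. Call one of them $N$, and let $N'$ be its part between the arcs $1$ and $4$. The other one and the $r$ matchings over $\Gamma_1$ are divided into three sets, of sizes $8$, $g_1=\lfloor\frac{r-7}2\rfloor$ and $g_2=\lceil\frac{r-7}2\rceil$. Let $F_1$ and $F_2$ be the unions of the last two sets. The slots are used in this order.
\begin{enumerate}\setlength\itemsep{0em}
\item All twins play the opening. Then play the $2r-3$ unreserved spare matchings over $\Gamma_0$ and $\Gamma_*$. This ends with slot $4r-5=2u-9$.
\item Play the base levels $0,\dots,2d-1$.
\item Take $2g_1+4$ slots. The odd ones contain the visits from $U$ to $V$ along $F_1\cup N'$. The even ones contain the visits from $V$ to $U$ along $F_1$.
\item Play the set of eight matchings.
\item Take $2g_2+5$ slots. The $g_2+2$ odd ones contain the visits from $U$ to $V$ along $F_2\cup(N\setminus N')$. The $g_2+3$ even ones contain the visits from $V$ to $U$ along $F_2\cup N$.
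\item Play the base levels $2d,\dots,4d-1$.
\item Play the $r$ matchings over $\Gamma_2$.
\item Play the base levels $4d,\dots,6d-1$. Then all twins play the closing.
\end{enumerate}
In Steps 3 and 5, each of the four graphs is split among its slots into matchings whose sizes differ by at most one. Steps 2 to 5 begin in even slots, and Steps 6 to 8 in odd slots. The total is $4k+8r+7=2m-1$ slots. A core with no block in a slot is called \emph{vacant} there; this includes the idle twins.

\paragraph{The extras.}
\begin{enumerate}\setlength\itemsep{0em}\setcounter{enumi}{8}
\item Take a modified circle schedule for each group. Set its first 16 days aside and play the rest on the days $1,\dots,4u-18$. The leaders are the teams of $E^+$ that are away on day $4u-18$, and the teams of $E^-$ that are at home on that day.
\item From slot $2u-8$ on, $E^+$ has sign $+$ until the first turn, $-$ between the turns, and $+$ after the second turn. The sign of $E^-$ is opposite. The first turn takes the slots of Step 4, and the second takes the 2nd to 17th slots of Step 7. Each turn receives eight of the days set aside.
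\item In the slots $2u-8,\dots,2m-1$ outside the turns, and in the 24 virtual slots, arrange visits for the extras and the vacant cores by Lemma~\ref{fill}.
\item The matches of the extras' followers in the last slot would fall on day $T+1$. Move them to day $4u-17$.
\end{enumerate}
Finally, assign the real teams by Lemma~\ref{cost}.

\section{Examples of Scheduling with Our Algorithms}

\subsection{The Frame for $d=r=1$}

Here $R=\Gamma$. The last two columns list the vacant cores by the group that has the opposite sign. Every core appears twice in each of these columns.
\[
\begin{array}{c|c|c|c|c|c}
t & \text{positive cores} & \text{meeting kept} & e_t & \text{meet }E^+ & \text{meet }E^-\\ \hline
0 & 0,1,2 & 03\ \text{(flip)} & + & 4,5 & 1,2\\
1 & 1,2,3 & 34 & + & 0,5 & 1,2\\
2 & 1,2,3 & 14\ \text{(flip)} & - & 2,3 & 0,5\\
3 & 2,3,4 & 12 & - & 3,4 & 0,5\\
4 & 2,3,4 & 25\ \text{(flip)} & + & 0,1 & 3,4\\
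5 & 3,4,5 & 05 & + & 1,2 & 3,4
\end{array}
\]

\subsection{Flips for $n=1020$}

Algorithm 1 takes $r=3$ and $d=83$, so there are 498 cores and 12 extras. It uses $249+23=272$ flips, against a lower bound of 254. The circle schedule uses 508, and the formula of \cite{CR} gives 1020.

\section{Proof of Results}

\subsection{The Number of Flips}

\begin{lemma}\label{balance}
In the frame of Section~\ref{frame}, every base level has exactly $2r$ vacant cores of each sign. Every core $i$ is vacant in exactly $4r$ base levels, and $\sigma_t(i)=e_t$ in exactly $2r$ of them.
\end{lemma}

\begin{proof}
An edge of $R$ is given by $\alpha\beta\in\Gamma$ with $\alpha<\beta$, and by $(p,q)$ with $q-p\in Q$. It lies in level $t$ if
\[
d(\alpha+\beta)+p+q\equiv t\pmod{6d}.
\]
Modulo $d$ this says $2p+c\equiv t$, where $c=q-p\in Q$. For odd $d$, each $c$ gives one solution $p$. For even $d$, half of the values of $c$ give two solutions and the rest give none. So there are $r$ choices of $(p,q)$, and each determines $\alpha+\beta$ modulo $6$. The sums of the edges of $\Gamma$ modulo $6$ are $3,5,1;\ 5,4,0;\ 1,0,2;\ 3,2,4$, so every residue occurs twice. Hence level $t$ loses $2r$ meetings, each between opposite signs.

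Now fix $i=d\alpha+p$. The only edges missing from $\Gamma$ are $12$, $34$ and $05$. So the neighbors of $i$ in $R$ are represented by the integers $j=d(\alpha+\ell)+q$, where $q$ takes $r$ values and $\ell$ takes four consecutive values. These are $1,\dots,4$ for even $\alpha$ and $2,\dots,5$ for odd $\alpha$.

The formulas for $\sigma_t(i)$ and $e_t$ both change sign when $t$ grows by $2k$. So we may compare them at $t=i+j$ without reducing modulo $2k$. Since $i<j<i+2k$, we have $\sigma_{i+j}(i)=-1$. Raising $\ell$ by two raises $t$ by $2d$ and reverses $e_t$. Thus for each $q$ the two signs agree for exactly two values of $\ell$.
\end{proof}

\begin{theorem}\label{flips}
For every $n$ divisible by four, $\frac n4-1\le\Phi(n)\le\frac n4+94$.
\end{theorem}

\begin{proof}
A Type-1 super-match ends with $\mathsf{hh}$ for the positive pair and $\mathsf{aa}$ for the negative pair. Every super-match begins with $\mathsf a$ for the positive pair and $\mathsf h$ for the negative pair. By Constraint 4, a pair that plays no flip keeps its sign throughout. Two such pairs of the same sign cannot meet. So at least $m-2$ pairs play a flip, and $\Phi(n)\ge\frac{m-2}2=\frac n4-1$.

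For $n\le384$ the circle schedule has $\frac n2-2\le\frac n4+94$ flips. For larger $n$ we check Algorithm 1. For Step 2, fix a group. Join a core to a base level if it is vacant there and its sign is opposite to that of the group. By Lemma~\ref{balance} this bipartite graph is $u$-regular. Split it into $u$ perfect matchings, and give one to each extra of the group. Then everyone plays once in each base level, and every core meets every extra once. By Section~\ref{frame}, every two cores meet once, with opposite signs.

It remains to check the extras among themselves. Since $u\ge6$, the matchings $K_0,K_2,K_4$ are distinct. They preserve the parity of the labels. After $K_0$, all of $E^+$ is positive and all of $E^-$ is negative. The flips in $K_2$ restore the signs reached in Step 3, which are those needed for the last circle level. The flips in $K_4$ make $E^+$ negative and $E^-$ positive. The flips of Step 6 reverse this just before level $4d$. So the sign rule holds, and $E^+$ has sign $e_t$ in base level $t$.

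The cores use $k$ flips, and the extras use $2(u-2)+\frac{3u}2+u=9r-4$. As $\frac n4=k+2r$, the total is $\frac n4+7r-4\le\frac n4+94$.
\end{proof}

\subsection{The Approximation Factor}

\begin{lemma}\label{fill}
Consider $2k+u$ slots of kind $+$. Suppose that slot $s$ has $\lambda_s\le u$ vacant visitors and $\lambda_s$ vacant hosts among the cores. Suppose also that each core is a vacant visitor in exactly $u$ of the slots and a vacant host in exactly $u$. Then we can give every extra and every vacant core exactly one visit, made or received, in each slot, so that each visit from $E^+$ to a core, from a core to $E^-$, and from $E^+$ to $E^-$ occurs exactly once. The same holds for kind $-$ with the groups exchanged.
\end{lemma}

\begin{proof}
Join each slot to its vacant hosts. Since $\sum_s(u-\lambda_s)=(2k+u)u-2ku=u^2$, we can add $u$ dummy vertices, and edges to them, to obtain a $u$-regular bipartite multigraph. Split it into perfect matchings indexed by $E^+$. Each pair of $E^+$ now visits every core once, and is matched to a dummy in $u$ slots. Call it free in those slots. Slot $s$ has $u-\lambda_s$ free pairs.

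Next join each slot to its vacant visitors and to its free pairs. This graph is again $u$-regular. Splitting it into perfect matchings indexed by $E^-$ gives the remaining visits.
\end{proof}

\begin{lemma}\label{hyp}
In Step 11 of Algorithm 2, the slots of each kind satisfy the hypotheses of Lemma~\ref{fill}.
\end{lemma}

\begin{proof}
\emph{Number of slots.} The real slots of Step 11 number $2m-2u-24$. They form three runs, each beginning with an even slot and ending with an odd one, and the kinds alternate within a run. With the virtual slots, each kind has $m-u=2k+u$ slots. No core is vacant in Step 1, in a turn, in a virtual slot or in the last slot.

\emph{Vacancies of a slot.} Half of the cores have each sign, and every block of cores joins opposite signs. So vacant visitors and vacant hosts are equally many. In a base level $\lambda_s\le2r+1$, by Lemma~\ref{balance} and allowing for the idle twins. In Steps 3 and 5, each of the four graphs contains a $g$-regular spanning graph for some $g\ge g_1$, has maximum degree at most $g+1$, and is given $g+2$ slots. So the required splitting exists, and each of these slots contains at least $\lfloor gk/(g+2)\rfloor$ visits. As $g+2\ge\frac{r-4}2\ge\frac{\sqrt m}2$, we get
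\[
\lambda_s\le\Big\lceil\frac{2k}{g+2}\Big\rceil\le\lceil2\sqrt m\,\rceil\le u .
\]

\emph{Vacancies of a core.} A cancelled meeting in level $t$ gives core $i$ the vacancies (visitor, kind $+$) and (host, kind $-$) if $\sigma_t(i)=e_t$. Otherwise it gives the other two combinations. By Lemma~\ref{balance}, each of the four combinations arises $2r$ times in this way. We need exactly two more of each.

The idle slot of a core is even. It comes before the switch for the arcs $0,3$, and after it for the other arcs. Hence the cores of $U$ are idle as visitors, and those of $V$ as hosts. The idle slot has kind $+$ for the arcs $1,4$, where $e_t=-1$, and kind $-$ for the other arcs. Put $\varepsilon=1$ for a core in arc $1$ or $4$, and $\varepsilon=0$ otherwise. The remaining vacancies of a core of $U$ are then as follows.
\[
\begin{array}{c|c|c|c|c}
\text{role} & \text{kind} & \text{slots of Steps 3, 5} & \text{vacancies there} & \text{idle slots}\\ \hline
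\text{visitor} & + & \text{Step 3, odd} & 2-\varepsilon & \varepsilon\\
\text{host} & - & \text{Step 3, even} & 2 & 0\\
\text{visitor} & - & \text{Step 5, odd} & 1+\varepsilon & 1-\varepsilon\\
\text{host} & + & \text{Step 5, even} & 2 & 0
\end{array}
\]
For a core of $V$, exchange visitor and host. Each combination has $2r+2=u$ vacancies in total.
\end{proof}

\begin{theorem}\label{upper}
For $n$ divisible by four, Algorithm 2 runs in deterministic polynomial time. It returns a feasible schedule with at most $n+O(\sqrt n)$ irregular trips and with cost at most $\big(1+\frac1n+O(n^{-3/2})\big)\LB$.
\end{theorem}

\begin{proof}
We may assume $m\ge400$. Every team plays once a day. In particular, the cores' followers play on day $1$ in the opening. The extras' leaders enter slot $2u-8$ on day $4u-17$, when their followers play the matches moved in Step 12.

\emph{Constraint 1.} The opening, switch and closing contain all matches within two twins. Any other two cores visit each other once, in a base level or along a spare matching. The modified circle schedules contain all matches within a group. Lemmas~\ref{fill} and~\ref{hyp} supply all other matches.

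\emph{Constraint 4.} While a pair makes and receives visits with a fixed sign, its teams alternate $\mathsf{aa}$ and $\mathsf{hh}$. The opening agrees with this, except that it puts one opposite letter in front for the followers. The closing only omits their last letter. A switch lies in an odd slot, so $X$ hosts before it and visits after it. Around the switch, both teams of $X$ have $\mathsf{hh\,ah\,aa}$ and both teams of $Y$ have $\mathsf{aa\,ha\,hh}$.

The pairs of $E^+$ host in slot $2u-8$. From day $4u-18$ on, their leaders have $\mathsf{a\,hh}$ and their followers have $\mathsf{h\,a\,hh}$. In (\ref{turn}), any three consecutive letters include both venues $v$ and $w$, whatever is played on the days $*$. Each team of $E^+$ begins and ends the turn with $v$. It has $w$ in the slot before the turn and, with its new sign, in the slot after it. The same holds for $E^-$ with the venues reversed.

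\emph{Constraint 2.} Call a match \emph{internal} if it is played within a core or within a group of extras. If two consecutive matches of a team are both non-internal, then one is parallel and the other is cross. This can be read from the table of blocks and from (\ref{turn}), and it also holds at their boundaries and on day $4u-17$. So one opponent is a leader and the other is a follower. If exactly one of the two matches is internal, the opponents differ as well. Two consecutive internal matches occur only in Step 9, inside a feasible schedule.

\emph{Irregular trips.} The trips in a complete visit are regular. Two twins have exactly four irregular trips: that of $x$ in the opening, those of $x$ and $y'$ in the switch, and that of $y'$ in the closing. This gives $4k\le n$ for all cores. The extras have $O(u)$ irregular trips in Step 9. Each of their $4u$ teams has $O(1)$ more from the turns and from Step 12. Since $u=O(\sqrt n)$, the total is at most $n+O(\sqrt n)$.

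Lemma~\ref{cost} now gives the cost. All steps are explicit or are splittings of bipartite graphs, so the running time is polynomial.
\end{proof}

\subsection{A Limit for All Schedules}

\begin{theorem}\label{lower}
For even $n$ and any division of the teams into pairs, every feasible schedule has at least $\frac{5n}6-O(\sqrt n)$ irregular trips. Hence the optimum of the co-located instance is at least $\big(1+\frac5{6n}-O(n^{-3/2})\big)\LB$.
\end{theorem}

\begin{proof}
An \emph{appearance} of a pair $X$ is a team of $X$ together with a day on which it plays a foreign match. An away appearance is \emph{plain} if its trip has two foreign matches. A home appearance is \emph{plain} if the visiting team is on a regular trip. All other appearances are \emph{marked}. Let $c(X)$ be the number of marked appearances of $X$.

An irregular trip with one foreign match marks the traveler and the host. One with two foreign matches marks the two hosts. So the number of irregular trips is
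\begin{equation}\label{marks}
J=\tfrac12\sum_Xc(X).
\end{equation}
The plain appearances of $X$ fall into \emph{links}. A link consists of the two appearances that belong to one trip, made by a team of $X$ or made to $X$. They lie on consecutive days.

\medskip\noindent\emph{Step 1: pairs with few marks.} Let $X=\{x,x'\}$, and suppose $x\to x'$ on day $t<T$. We claim that on day $t+1$ one of the following is marked: an away appearance of $x$, a home appearance of $x$, or a trip of $x'$ of length one. By Constraint 2, both teams play foreign matches on that day. If $x$ is away, its appearance is marked. If $x$ has a plain home appearance, its visitor plays at $x'$ on day $t+2$. Then $x'$ is at home on the days $t$ and $t+2$, so it makes a trip of length one on day $t+1$. This proves the claim. By reversing time, it also holds for day $t-1$ when $t>1$.

The two days on which the partners meet cut the other days into at most three intervals, and the middle one is nonempty. Each interval contains an even number of appearances, and no link leaves it. So it contains an even number of marks. By the claim, a nonempty interval contains at least two. Hence $c(X)\ge4$ unless the partners meet on the days $1$ and $T$, and $X$ has just two marks, on the days $2$ and $T-1$. Call such a pair \emph{cheap}, and name its teams so that $x\to x'$ on day $1$.

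\medskip\noindent\emph{Step 2: the form of a cheap pair.} Every team has an even number of marked away appearances, since it has $n-2$ foreign away matches. So the two marks of a cheap pair are either away appearances of one team, or both home appearances.

Suppose they are away appearances of $x$. By the claim, $x$ has a trip of length one on day $T-1$, and all its other trips have length two. It has $m$ trips, starts away and ends at home, so it has $m$ home stands. These contain $2m-1$ matches, so the stand on day $T$ is the only one of length one. This determines the home-away sequence of $x$. Two teams with the same sequence cannot meet, so there is at most one such pair. By reversing time, there is at most one with both marks on away appearances of $x'$.

Let $q$ be the number of the remaining cheap pairs. By (\ref{marks}), $J\ge n-q-2$. It remains to prove $q\le\frac n6+O(\sqrt n)$.

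In such a pair, the trip of $x$ on day $1$ and the trip of $x'$ on day $T$ have length one, and all other trips have length two. Counting as above, each team has exactly one home stand of length one. Let it be on day $a$ for $x'$ and on day $b$ for $x$. From now on all congruences are modulo $4$. We have $a\equiv1$ and $b\equiv2$. For $2\le t\le T-2$,
\begin{equation}\label{starts}
\begin{aligned}
x'\text{ starts a trip on day }t&\iff(t\equiv3,\ t<a)\ \text{ or }\ (t\equiv2,\ t>a),\\
x\text{ starts a trip on day }t&\iff(t\equiv0,\ t<b)\ \text{ or }\ (t\equiv3,\ t>b).
\end{aligned}
\end{equation}
The pair has one plain appearance on day $2$, and two on each of the days $3,\dots,T-2$. By induction, exactly one link joins the days $t$ and $t+1$, for each $2\le t\le T-2$. This forces $a<b$, since otherwise both teams would start a trip on day $b+1$. It also shows that at most one regular trip to $X$ starts on any day $t$, and only if neither team of $X$ starts a trip then. That is, it needs
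\begin{equation}\label{hosts}
t\equiv1,\quad\text{or}\quad(t\equiv2,\ t<a),\quad\text{or}\quad(t\equiv3,\ a<t<b),\quad\text{or}\quad(t\equiv0,\ t>b).
\end{equation}
Finally, a team outside $X$ that makes no regular trip to $X$ causes two marks at $X$. So there is at most one such team.

\medskip\noindent\emph{Step 3: cheap pairs must visit each other.} Let these pairs be $X_1,\dots,X_q$. Distinct teams have distinct home-away sequences, so the $a_i$ are distinct, and so are the $b_i$. Number the pairs so that $a_1<\dots<a_q$. By (\ref{starts}) and (\ref{hosts}), a regular trip to $X_j$ starts on a day $t$ as follows.
\[
\begin{array}{c|c|l}
\text{traveler} & \text{case} & \text{starting day}\\ \hline
x_i' & a_i<a_j & t\equiv2,\quad a_i<t<a_j\\
x_i' & a_i>a_j & t\equiv3,\quad a_j<t<b_j\\
x_i & b_i<b_j & t\equiv3,\quad a_j<t<b_j\\
x_i & b_i>b_j & t\equiv0,\quad b_j<t<b_i
\end{array}
\]
The two middle rows account for at least $2\binom q2-q$ regular trips. The pair $X_j$ receives at most $(b_j-a_j)/4$ of them. Hence
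\begin{equation}\label{middle}
\sum_j(b_j-a_j)\ge4q^2-8q .
\end{equation}

Put $s=\lceil\sqrt n\,\rceil+3$, and take a window of $s$ consecutive indices $p+1,\dots,p+s$. At least $\binom s2-s$ trips of the first row have both indices in the window. On a day between $a_{p+\ell}$ and $a_{p+\ell+1}$, only $\ell$ teams can start such a trip and only $s-\ell$ pairs can receive one. Therefore
\[
\sum_{\ell=1}^{s-1}\min(\ell,s-\ell)\,\frac{a_{p+\ell+1}-a_{p+\ell}}4\ \ge\ \frac{s(s-3)}2 .
\]
Add these inequalities over all windows inside $\{1,\dots,i\}$. Since $\sum_\ell\min(\ell,s-\ell)\le s^2/4$, the left sides add up to at most $a_is^2/16$. So
\[
a_i\ge8(i-s)\Big(1-\frac3s\Big)\ge8i-O(\sqrt n),
\]
which is also true, trivially, for $i<s$. Thus $\sum_ia_i\ge4q^2-O(q\sqrt n)$. Reversing time exchanges the roles of $x$ and $x'$ and gives the same bound for $\sum_i(T+1-b_i)$. Adding these two bounds to (\ref{middle}), we obtain
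\[
q(T+1)\ge12q^2-O(q\sqrt n).
\]
As $T+1<2n$, this gives $q\le\frac n6+O(\sqrt n)$. The statement on the co-located instance follows from Lemma~\ref{cost}.
\end{proof}

\section{Conclusion}

For $n$ divisible by four, a super-match schedule needs $\frac n4+O(1)$ flips, which is about half of what the circle method uses. With staggered blocks, the same frame gives the approximation factor $1+\frac1n+O(n^{-3/2})$. For these $n$, the largest possible ratio of the optimum to the independent lower bound is therefore $1+c_n/n$ with
\[
\tfrac56-o(1)\le c_n\le1+o(1).
\]
A proof of any factor $1+\frac cn$ with $c<\frac56$ for general metrics will need a stronger lower bound.

\section{Scope of Future Work}

We have not optimized the constant $94$, and the exact value of $\Phi(n)$ is open. We also do not know whether $c_n$ tends to $1$. By the proof of Theorem~\ref{lower}, a smaller constant would require linearly many cheap pairs. Our constructions need as many visiting pairs as hosting pairs in each slot, so they do not cover $n\equiv2\pmod4$. Finally, a staggered schedule with fewer extras might be useful for leagues of realistic size.

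\end{document}
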